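\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\title{Selective Sampling Makes Nearest Neighbor Classification\\
Consistent in Every Separable Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

The \emph{$k$ nearest neighbors rule} classifies a point by a vote among the
$k$ labeled samples closest to it. It can be used in any metric space, and one
would like its guarantees to be just as general. In particular, one would like
it to be \emph{universally consistent}: its probability of error should
approach the smallest possible value, the Bayes risk, whatever the
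distribution of the data.

With independent and identically distributed (iid) samples, this depends on the
geometry of the domain. Cover and Hart~\cite{cover-hart} bound the limiting
error for $k=1$ by twice the Bayes risk in any separable metric space, but
under a continuity assumption on the class probabilities. Stone~\cite{stone}
proves universal consistency in Euclidean space when $k\to\infty$ and
$k/n\to0$, and Devroye et al.~\cite{dgkl} obtain convergence with probability
one. In Hilbert space these conclusions are false, as C\'erou and
Guyader~\cite{cerou-guyader} show using a measure of Preiss~\cite{preiss}.
Pestov~\cite{pestov}, completing the work of \cite{cerou-guyader,ckp}, has
found the exact limit: on a complete separable space the rule is universally
consistent iff the space is $\sigma$-finite dimensional in the sense of Nagata.
In every other such space even the Cover--Hart bound fails, and it fails with
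noiseless labels.

The known remedies replace the classifier. Hanneke et al.~\cite{hksw} and
Gy\"orfi and Weiss~\cite{gyorfi-weiss} obtain universal consistency in all
separable spaces by voting within the cells of a coarse Voronoi partition. For
noiseless online prediction, Blanchard~\cite{blanchard} deletes a sample once
it has served as a nearest neighbor a fixed number of times.

One can instead keep the classifier and choose the samples. Joseph, Abu Bakr
and Lugo~\cite{jal} study \emph{selective sampling} on a general metric domain:
the $n$th sample is picked by a heuristic from a pool of $\kappa(n)$ random
candidates. They treat noiseless patterns with negligible boundary, assuming
that $\sum_n\rho^{\kappa(n)}=\infty$ for every $\rho>0$, and they ask about
noisy labels, convergence rates, and which heuristics are valid.
Dasgupta~\cite{dasgupta} studies how to modify a querying strategy so that
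consistency is not lost. Dasgupta and So~\cite{dasgupta-so} and Bhattacharjee et
al.~\cite{bsd} prove online consistency under smoothed adaptive sampling.
These results identify conditions under which departing from iid sampling does
no harm.

This paper shows that selective sampling can remove the geometric obstruction
altogether, and finds exactly how many candidates that takes. Let $k_n$ be the
number of neighbors, subject to a mild regularity condition, and suppose that
\begin{equation}
  \label{eq:P}
  \sum_{i=1}^n\rho^{\kappa(i)}=O(k_n)\quad\text{for some }0<\rho<1.
  \tag{P}
\end{equation}
We construct one heuristic, which knows neither the space nor the distribution
and never reads a label, under which the unmodified $k_n$ nearest neighbors
rule has the following properties in \emph{every} separable metric space.
\begin{enumerate}
\item If $k_n\to\infty$, the error converges to the Bayes risk with
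  probability one, for every distribution.
\item If $k_n=1$, the Cover--Hart bound holds for every distribution, and the
  error converges to zero with probability one for every measurable noiseless
  pattern.
\item Stone's domination inequality holds with a constant independent of the
  space. It yields finite-sample error bounds for every distribution.
\end{enumerate}
Conversely, if \eqref{eq:P} fails, there is a noiseless pattern on a compact
subset of Hilbert space for which no way of selecting the samples succeeds. For
nondecreasing $\kappa$, condition \eqref{eq:P} says that $\kappa(n)$ is at least
of order $\log(n/k_n)$. For $k_n=1$ it is precisely the negation of the
hypothesis of \cite{jal}.

The heuristic works by rationing \emph{hubs}, the points that are nearest
neighbors of a disproportionate share of the domain. Hubs and their interaction
with instance selection have been studied empirically \cite{hubs,tomasev}.
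Gy\"orfi et al.~\cite{gpww} express Stone's inequality for iid samples as a
bound on the density of a randomly chosen neighbor. The quantity we control is
an analogue of that density, and the idea of capping a point's influence is
related to that of \cite{blanchard}. To our knowledge, no sampling scheme was
previously known to make the ordinary rule universally consistent without a
dimension hypothesis.

In \S\ref{sec:prelim} we fix the setting and prove that \eqref{eq:P} is
necessary. The heuristic and the convergence proofs occupy \S\ref{sec:heu},
which ends with the full characterization (Corollary~\ref{cor:main}). Open
problems are collected in \S\ref{sec:conc}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $X$ is a separable metric space with metric $d$ and Borel
probability measure $\mu$. We write $B_\delta(x)$ and $\bar B_\delta(x)$ for
open and closed balls. Labels lie in a countable set $Y$, and a Borel map
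$\eta$ assigns to each $x$ a probability vector
$\eta(x)=(\eta_y(x))_{y\in Y}$. The labels are \emph{noiseless} if $\eta(x)$ is
the point mass at $f(x)$ for a Borel function $f:X\to Y$.

For $n=1,2,\ldots$, the sampling process takes three actions.
\begin{enumerate}
\item It draws a \emph{pool} of $\kappa(n)\geq1$ independent
  \emph{candidates} from $\mu$.
\item It selects one of them as the sample $z_n$.
\item It draws the label $y_n$ from $\eta(z_n)$.
\end{enumerate}
A selection heuristic is \emph{blind} if it uses only the distances among the
candidates drawn so far, together with random numbers of its own. Unlike the
heuristics in \cite{jal}, it may remember candidates that were not selected
(but see Remark~\ref{rem:literal}).

The prediction $\zeta_n(x)$ is the most frequent label among the $k_n$ members
of the list $z_1,\ldots,z_n$ nearest to $x$, where $1\leq k_n\leq n$. Ties in
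distance are broken uniformly at random for each query, and ties in the vote by
a fixed ordering of $Y$. Let $\err_n$ be the probability, given the labeled
samples, that $\zeta_n$ misclassifies a fresh point drawn from $\mu$ and labeled
by $\eta$. The Bayes risk is $\err^*=\int(1-\max_y\eta_y)\,d\mu$.

We call $(k_n)$ \emph{regular} if there are a constant $A$ and a nondecreasing
real sequence $\varphi$ such that
\begin{equation}
  \label{eq:regular}
  \varphi(n)/A\leq k_n\leq\varphi(n),\qquad
  t_n=n/\varphi(n)\text{ is nondecreasing and tends to }\infty.
\end{equation}
Constant sequences are regular, as are sequences of order $\log n$, $n^\alpha$
with $0<\alpha<1$, or $n/\log n$.

Rates will be expressed through a measure of how well $\mu$ can be covered. For
$t,\delta>0$, let
\begin{equation*}
  \beta(t,\delta)=\inf\Big\{\frac Nt+\mu(X-S)\Big\},\qquad
  \omega(t)=\int_0^1\beta(t,\delta)\,2\delta\,d\delta,
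\end{equation*}
where the infimum is over $N\geq0$ and unions $S$ of $N$ Borel sets of diameter
less than $\delta$. Note that $\min(1,1/t)\leq\beta\leq1$, that $\omega$ is
nonincreasing, and that $\omega(t/a)\leq a\,\omega(t)$ for $a\geq1$. By
separability and dominated convergence, $\omega(t)\to0$ as $t\to\infty$.

Besides Hoeffding's inequality we use two standard facts about independent
uniform signs $\sigma_i=\pm1$. The \emph{symmetrization inequality} states that
$\E\|\sum(\xi_i-\E\xi_i)\|\leq2\E\|\sum\sigma_i\xi_i\|$ for independent
integrable random vectors $\xi_i$ in a separable Banach space, independent of
the signs \cite[Ch.~6]{ledoux-talagrand}. \emph{Bonami's inequality} implies
that a polynomial of degree at most two in the signs has $L^s$ norm at most
$s-1$ times its $L^2$ norm, for $s\geq2$ \cite[Ch.~9]{odonnell}. We also need a
familiar martingale bound.

\begin{lem}
  \label{lem:mart}
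  Let $S$ be the sum of a finite adapted sequence of variables in $[0,1]$, and
  let $V$ be the sum of their conditional expectations given the past. For
  $a>0$, each of the events $S>2V+a$ and $V>2S+2a$ has probability at most
  $e^{-a}$.
\end{lem}

\begin{proof}
  On $[0,1]$ we have $e^s\leq1+2s$ and $e^{-s}\leq1-s/2$. Successive
  conditioning gives $\E e^{S-2V}\leq1$ and $\E e^{V/2-S}\leq1$. Apply Markov's
  inequality.
\end{proof}

\subsection{Small pools defeat every heuristic}
\label{sec:fail}

If an entire pool lands among hubs, a hub must be selected. The following
construction, a variant of the examples in \cite{preiss,cerou-guyader}, shows
that this happens too often when \eqref{eq:P} fails.

\begin{thm}
  \label{thm:fail}
  Suppose \eqref{eq:P} fails, and let $0<\epsilon<1$. There are a compact set
  $X\subset\ell^2$, a measure $\mu$, and a Borel function $f:X\to\{0,1\}$ such
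  that, with probability one, every choice of one sample from each pool has
  $\limsup_n\err_n\geq1-\epsilon$.
\end{thm}

\begin{proof}
  Let $N_1,N_2,\ldots$ be positive integers to be chosen. Take orthonormal
  vectors $e_{j,a}$ for $j\geq1$ and $1\leq a\leq N_j$, and put $e_{j,0}=0$.
  The set
  \begin{equation*}
    X=\Big\{\sum_{j\geq1}2^{-j}e_{j,a_j}\,;\ 0\leq a_j\leq N_j\Big\}
  \end{equation*}
  is compact. Under $\mu$ the digits $a_j$ are independent, and $a_j$ is zero
  with probability $\epsilon2^{-j}$ and otherwise uniform on
  $\{1,\ldots,N_j\}$. Let $f=1$ iff some digit is zero, so that
  $\mu\{f=0\}\geq1-\epsilon$.

  A \emph{$j$-hub} is the set of points with prescribed nonzero digits
  $a_1,\ldots,a_{j-1}$ and with $a_j=0$. There are $P_j=N_1\cdots N_{j-1}$ of
  these, and their common measure $\rho_j$ depends only on
  $N_1,\ldots,N_{j-1}$. Since \eqref{eq:P} fails, we can choose inductively
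  $n_j>n_{j-1}$ with
  \begin{equation*}
    s_j=\sum_{i\leq n_j}\rho_j^{\kappa(i)}\geq\max(2k_{n_j},\,2^{j+2}P_j),
  \end{equation*}
  and then set $N_j=2^jn_j$.

  The number of pools up to time $n_j$ lying entirely in a given $j$-hub has
  mean $s_j$ and variance at most $s_j$. It is therefore less than $k_{n_j}$
  with probability at most $4/s_j$. By the First Borel--Cantelli Lemma, almost
  surely for all large $j$, every $j$-hub contains at least $k_{n_j}$ samples at
  time $n_j$, however they were selected.

  At such a time, let $f(x)=0$, and suppose no sample shares the first $j$
  digits of $x$. These points $x$ have measure at least $1-\epsilon-n_j/N_j$.
  The samples in the $j$-hub with the same first $j-1$ digits as $x$ are at
  squared distance at most $\frac53\cdot4^{-j}$ from $x$. All other samples are
  at squared distance at least $2\cdot4^{-j}$. Every vote at $x$ is thus wrong,
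  and $\err_{n_j}\geq1-\epsilon-2^{-j}$.
\end{proof}

The boundary of this pattern has positive measure, so there is no conflict with
\cite{jal}.

\section{A selective sampling heuristic that rations hubs}
\label{sec:heu}

Assume that $(k_n)$ is regular and that \eqref{eq:P} holds with the value
$\rho_0$. Fix any $0<\rho\leq\min(\rho_0^2,1/2)$ and put
$m_n=\lceil\kappa(n)/2\rceil$. Since $\rho^{m_i-1}\leq\rho_0^{\kappa(i)-2}$,
there is a constant $C_0$ with
\begin{equation}
  \label{eq:pool}
  \sum_{i\leq n}\rho^{m_i-1}\leq C_0k_n\quad\text{for all }n.
\end{equation}
The sample $z_n$ will be one of the first $m_n$ candidates of its pool. The
other candidates are called \emph{scouts}; they form an iid sequence that we
use to learn where sampling is safe. Until \S\ref{sec:as}, the letter $C$
denotes constants that depend only on $\kappa$, $(k_n)$ and $\rho$.

\subsection{Rank and influence}
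\label{sec:rank}

Let $\lambda$ be a finite measure on $X$, thought of as an intensity of
samples. The \emph{rank} of $z$ as seen from $x$, with tie-breaking tag
$u\in[0,1]$, is
\begin{equation*}
  \lambda[x,z,u]=(1-u)\,\lambda(B_{d(x,z)}(x))+u\,\lambda(\bar B_{d(x,z)}(x)).
\end{equation*}
As a substitute for the probability that $z$ is a neighbor of $x$, we use
\begin{equation}
  \label{eq:kernel}
  K_\lambda(x,z)=\int_0^1\frac{du}{(1+\lambda[x,z,u])^2}
  =\frac1{\big(1+\lambda(B_{d(x,z)}(x))\big)
          \big(1+\lambda(\bar B_{d(x,z)}(x))\big)}.
\end{equation}
The \emph{influence} of $z$ is $w_\lambda(z)=\int K_\lambda(x,z)\,\mu(dx)$.
Both $K_\lambda$ and $w_\lambda$ are at most one and decrease as $\lambda$
increases.

\begin{lem}
  \label{lem:rank}
  For each $x$, the map $(z,u)\mapsto\lambda[x,z,u]$ carries
  $\lambda(dz)\,du$ to Lebesgue measure on $[0,\lambda(X)]$. Consequently, for
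  $\delta\geq0$,
  \begin{equation*}
    \int_{d(x,z)\geq\delta}K_\lambda(x,z)\,\lambda(dz)
    \leq\frac1{1+\lambda(B_\delta(x))}\leq1.
  \end{equation*}
\end{lem}

\begin{proof}
  The first claim is the randomized probability integral transform, applied to
  the distribution of $d(x,\cdot)$ under $\lambda$. If $d(x,z)\geq\delta$, the
  rank is at least $\lambda(B_\delta(x))$, so the integral is at most
  $\int_{\lambda(B_\delta(x))}^\infty(1+s)^{-2}\,ds$.
\end{proof}

The lemma suggests the plan. If $\lambda$ has density $\ell$ with respect to
$\mu$, call $\ell(z)w_\lambda(z)$ the \emph{load} of $z$. The load integrates to
at most one, so it exceeds $\theta$ only on a set of measure at most $1/\theta$,
whatever the geometry. If we stop sampling on that set, the load there cannot
increase, and a modest pool will usually offer a candidate elsewhere.

Two difficulties remain. We must show that no region is starved of samples. We
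must also estimate the load without knowing $\mu$, and there are too few scouts
to do so afresh at every step. We therefore reuse recent estimates, over a window
whose length at $z$ is proportional to $\ell(z)$.

\subsection{Scouting}
\label{sec:scout}

The scouts are consumed in \emph{rounds} $r=1,2,\ldots$. Put
\begin{equation*}
  \theta=2400/\rho,\qquad M_0=\lceil100/\rho^2\rceil,\qquad
  M_r=M_0(1+\lfloor\log_2r\rfloor),
\end{equation*}
so that $e^{-M_r/2}\leq e^{-M_r\rho^2/8}\leq r^{-10}$. Round $r$ produces a set
$G_r\subseteq X$ and a function $h_r:X\to[0,1]$. We write
\begin{equation*}
  \ell_r=\sum_{i\leq r}\one_{G_i},\qquad
  \lambda_r(dz)=\ell_r(z)\,\mu(dz),\qquad
  K_r=K_{\lambda_r},\qquad w_r=w_{\lambda_r},
\end{equation*}
with $\ell_0=0$. The round has four steps, and every point drawn in it is a new
scout.
\begin{enumerate}
\item The \emph{window} of $z$ consists of the $\lfloor\ell_{r-1}(z)/2\rfloor$
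  rounds immediately before $r$. Let $E_r$ be the set of $z$ for which the sum
  of $h_i(z)$ over this window is at most $\theta$.
\item Draw $M_r$ \emph{probes}. If at most $\rho M_r/2$ of them lie outside
  $E_r$, the round is \emph{active} and $G_r=E_r$. Otherwise $G_r=\emptyset$.
\item Update a table so that it has $r$ rows of $M_r$ points. If $r$ is a power
  of two, draw the whole table anew; otherwise draw only row $r$. Let
  $\hat\lambda_r$ put mass $1/M_r$ on each entry of row $i$ that lies in $G_i$,
  for every $i\leq r$. Put $\hat K_r=K_{\hat\lambda_r}$.
\item Draw $M_r$ \emph{witnesses}. Let $h_r(z)$ be the average of
  $\hat K_r(x,z)$ over the witnesses $x$.
\end{enumerate}
Membership in $G_r$ is decided by finitely many comparisons of distances, and
all these objects are jointly measurable. The first round is active, with
$G_1=X$. Every round $i$ in a window at round $r$ satisfies $i>r/2$, and hence
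$M_i\geq M_r/2$.

Each $G_i$ is determined before row $i$ of the current table is drawn. For a
fixed Borel set $B$, Lemma~\ref{lem:mart} therefore applies with
$S=M_r\hat\lambda_r(B)$, $V=M_r\lambda_r(B)$ and $a=M_r$. It shows that
\begin{equation*}
  \frac13\leq\frac{1+\hat\lambda_r(B)}{1+\lambda_r(B)}\leq2
\end{equation*}
except with probability $2r^{-10}$. Let $\chi_r(x,z)$ indicate that this fails
for one of the two balls in \eqref{eq:kernel}. Then for all $x$ and $z$,
\begin{equation}
  \label{eq:compare}
  K_r\leq4\hat K_r+\chi_r,\qquad \hat K_r\leq9K_r+\chi_r,\qquad
  \E\chi_r(x,z)\leq4r^{-10}.
\end{equation}
The witnesses of round $r$ are independent of $\lambda_r$, $\hat\lambda_r$ and
$\chi_r$.

We first check that the load stays bounded for all time.

\begin{lem}
  \label{lem:load}
  For every $z\in X$, $\E\sup_r\ell_r(z)w_r(z)\leq C$.
\end{lem}

\begin{proof}
  Put $\hat w_i(z)=\int\hat K_i(x,z)\,\mu(dx)$. Call round $r$
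  \emph{deceptive} if some integer interval $I=[r',r)$ with $r'>r/2$ has
  \begin{equation*}
    \sum_{i\in I}\hat w_i(z)>2\sum_{i\in I}h_i(z)+2.
  \end{equation*}
  For each such $I$, apply Lemma~\ref{lem:mart} with $a=M_r/2$ to the variables
  $\frac{M_r}{2M_i}\hat K_i(x,z)$, where $i\in I$ and $x$ runs over the
  witnesses of round $i$. A union bound shows that $r$ is deceptive with
  probability at most $r^{-9}$.

  The load of $z$ can increase only in a round $r$ with $z\in G_r$. If that
  round is deceptive, we bound the load by $r$. Otherwise let $I$ be the window
  of $z$. Since $\ell_r(z)\leq2|I|+2$ and $w_r\leq w_i$ for $i\in I$, we obtain
  from \eqref{eq:compare} that
  \begin{equation*}
    \ell_r(z)w_r(z)\leq2+2\sum_{i\in I}w_i(z)
    \leq2+8(2\theta+2)+2\sum_{i\geq1}\int\chi_i(x,z)\,\mu(dx).
  \end{equation*}
  The right side does not depend on $r$. The expected supremum is thus at most
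  $16\theta+18+8\sum_ii^{-10}+\sum_rr^{-8}$.
\end{proof}

To see that few points are excluded, we count the windows in which a round can
appear. If round $i$ is in the window of $z$ at round $r$, then
$2(r-i)\leq\ell_{r-1}(z)\leq\ell_i(z)+r-i$, so $r-i\leq\ell_i(z)$. Hence $i$
lies in at most $\ell_i(z)$ windows of $z$, and for every integer $R\geq1$,
\begin{equation}
  \label{eq:blocked}
  \#\{r\in(R/2,R]\,;\ z\notin E_r\}
  \leq\frac1\theta\sum_{R/4<i\leq R}\ell_i(z)h_i(z).
\end{equation}

\begin{lem}
  \label{lem:active}
  Let $a_R$ be the number of active rounds in $(R/2,R]$. Then
  $\Pr[a_R<R/4]\leq CR^{-2}$.
\end{lem}

\begin{proof}
  By \eqref{eq:compare}, Lemma~\ref{lem:rank} and $\ell_i\leq i$, the integral
  $\int h_i\,d\lambda_i$ is at most $9$ plus a nonnegative variable of mean at
  most $4i^{-9}$. Except with probability $CR^{-2}$, it is therefore at most
  $10$ for all $i>R/4$. In that case, integrating \eqref{eq:blocked} gives
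  \begin{equation*}
    \sum_{R/2<r\leq R}\mu(X-E_r)\leq10R/\theta.
  \end{equation*}
  There are at least $R/2$ terms, and at most $40R/(\theta\rho)\leq R/4$ of
  them exceed $\rho/4$. By Hoeffding's inequality, the probability that round
  $r$ has $\mu(X-E_r)\leq\rho/4$ and is not active is at most
  $e^{-M_r\rho^2/8}\leq r^{-10}$. Summing over $r>R/2$ finishes the proof.
\end{proof}

Next we rule out starvation. A sparsely sampled region is excluded only if it
has much influence, and it can have much influence only over a larger region
that is also sparsely sampled. This gives a recursion that contracts. Put
\begin{equation*}
  \psi_r^\delta(x)=\frac1{1+\lambda_r(B_\delta(x))},\qquad
  U(r,\delta)=\E\int\psi_r^\delta\,d\mu,\qquad
  \bar U(r)=\int_0^1U(r,\delta)\,2\delta\,d\delta.
\end{equation*}

\begin{lem}
  \label{lem:local}
  For all $t>0$, $\bar U(\lfloor t\rfloor)\leq C\omega(t)$. In particular,
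  almost surely $\lambda_r(B_\delta(x))\to\infty$ for $\mu$-almost every $x$ and
  every $\delta>0$.
\end{lem}

\begin{proof}
  Let $R\geq4$ be a power of four, and let $S$ be a union of $N$ Borel sets of
  diameter less than $\delta$. In each active round, either $z\in G_r$ or
  $z\notin E_r$. So by \eqref{eq:blocked},
  \begin{equation*}
    a_R\leq\ell_R(z)+\frac1\theta\sum_{R/4<i\leq R}\ell_i(z)h_i(z).
  \end{equation*}
  Multiply by $\psi_R^\delta(z)$ and integrate over $S$. Each of the $N$ sets is
  contained in the $\delta$-ball about any of its points, so it contributes at
  most one to $\int_S\psi_R^\delta\,d\lambda_R$. As
  $\psi_R^\delta\leq\psi_i^\delta$, we get
  \begin{equation}
    \label{eq:starve}
    a_R\int_S\psi_R^\delta\,d\mu
    \leq N+\frac1\theta\sum_{R/4<i\leq R}\int\psi_i^\delta h_i\,d\lambda_i.
  \end{equation}

  For every $x$ we have
  \begin{equation*}
    \int\psi_i^\delta(z)K_i(x,z)\,\lambda_i(dz)\leq2\psi_i^{\delta/2}(x).
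  \end{equation*}
  Indeed, where $d(x,z)<\delta/2$ we have $B_{\delta/2}(x)\subseteq B_\delta(z)$,
  so $\psi_i^\delta(z)\leq\psi_i^{\delta/2}(x)$, and $K_i(x,\cdot)$ integrates to
  at most one. Where $d(x,z)\geq\delta/2$, use $\psi_i^\delta\leq1$ and
  Lemma~\ref{lem:rank}. Averaging over the witnesses and using
  \eqref{eq:compare} now gives
  $\E\int\psi_i^\delta h_i\,d\lambda_i\leq18\,U(i,\delta/2)+4i^{-9}$.

  By Lemma~\ref{lem:active}, the left side of \eqref{eq:starve} has expectation
  at least $\frac R4\big(U(R,\delta)-\mu(X-S)-CR^{-2}\big)$. Optimize over $S$,
  and use $\beta(R,\delta)\geq1/R$ and $72/\theta\leq1/32$, to obtain
  \begin{equation*}
    U(R,\delta)\leq C\beta(R,\delta)+\tfrac1{32}U(R/4,\delta/2).
  \end{equation*}
  Integration in $\delta$ yields
  $\bar U(R)\leq C\omega(R)+\frac18\bar U(R/4)$. Since $\bar U(1)\leq1=\omega(1)$
  and $\omega(R/4)\leq4\omega(R)$, induction gives
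  $\bar U(R)\leq\max(1,2C)\,\omega(R)$ for all powers of four. For general
  $t\geq1$, round down to a power of four; for $t<1$, $\omega(t)=1$. The last
  claim follows because $\omega(t)\to0$ and $\psi_r^\delta$ is monotone in $r$
  and $\delta$.
\end{proof}

\subsection{Selection and Stone's inequality}
\label{sec:select}

Let $r_j$ be the $j$th active round, with $r_0=0$. By Lemma~\ref{lem:active},
$\Pr[r_j>4j]\leq Cj^{-2}$, so almost surely every $r_j$ is finite. Define the
\emph{preferred set of level $j$} by
\begin{equation*}
  \Gamma_j=G_{r_j}\text{ if }r_j\leq4j,\qquad\Gamma_j=X\text{ otherwise.}
\end{equation*}
It is known after $4j$ rounds, and $\Gamma_1=X$. By \eqref{eq:regular}, the
rectangles $D_n=(0,t_n]\times(0,\varphi(n)]$ are nested and have area $n$. Put
$D_0=\emptyset$. The \emph{rationing heuristic} selects $z_n$ as follows.
\begin{enumerate}
\item Pick a uniform point of $D_n-D_{n-1}$, and let $j$ be its first
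  coordinate rounded up.
\item Among the first $m_n$ candidates, select the first that lies in
  $\Gamma_j$. If there is none, select the first candidate.
\end{enumerate}

We must check that the scouts arrive in time. If $t_n\leq1$, then $j=1$ and none
are needed. Otherwise $4j\leq8t_n$. The first $R$ rounds use at most $5RM_R$
scouts, so $40M_0t_n\log_2(16t_n)$ scouts suffice. By \eqref{eq:pool} and
Jensen's inequality, the first $n$ pools supply at least
\begin{equation*}
  \sum_{i\leq n}(m_i-1)\geq\frac{n\log(n/(C_0k_n))}{\log(1/\rho)}
\end{equation*}
of them. We may multiply $\varphi$ and $A$ by a constant $a\geq1$ without
affecting \eqref{eq:regular}, and then $n\geq n/k_n\geq at_n$. For $a$ large
enough the supply meets the demand for all $n$. We fix such a $\varphi$, which
completes the definition of a blind heuristic.

Let $\mathcal G$ be the $\sigma$-field generated by all the scouts. Given
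$\mathcal G$, the samples are independent. Let $q_n$ be the sum of the
conditional densities of $z_1,\ldots,z_n$ with respect to $\mu$. We abbreviate
$\ell_r$, $\lambda_r$ and $w_r$ at $r=r_{\lfloor t_n\rfloor}$ to $\ell^n$,
$\lambda^n$ and $w^n$.

\begin{lem}
  \label{lem:sandwich}
  There are a $\mathcal G$-measurable variable $F\geq0$ and a
  $\mathcal G$-measurable random function $H\geq F$, with $\E H(z)\leq C$ for
  every $z$, such that almost surely, for all $n$,
  \begin{equation}
    \label{eq:sandwich}
    \varphi(n)\ell^n\leq q_n\leq\varphi(n)(2\ell^n+F),
    \qquad q_nw^n\leq\varphi(n)H.
  \end{equation}
\end{lem}

\begin{proof}
  Let $\gamma_j=\mu(\Gamma_j)$. This is almost surely positive, since $E_r$
  contains a probe in every active round. Given that step $i$ uses level $j$,
  the density of $z_i$ is $(1-(1-\gamma_j)^{m_i})/\gamma_j$ on $\Gamma_j$ and
  $(1-\gamma_j)^{m_i-1}$ elsewhere. It is always between $\one_{G_{r_j}}$ and
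  $1/\gamma_j$. Call level $j$ \emph{sound} if $r_j\leq4j$ and
  $\gamma_j\geq1-\rho$. At a sound level the density is at most
  $2\cdot\one_{G_{r_j}}+\rho^{m_i-1}$.

  The expected number of steps $i\leq n$ that use level $j$ is the area of the
  part of $D_n$ above $(j-1,j]$. This equals $\varphi(n)$ for
  $j\leq\lfloor t_n\rfloor$, is at most $\varphi(n)$ for the next level, and is
  zero afterward. With \eqref{eq:pool}, this proves \eqref{eq:sandwich} for
  \begin{equation*}
    F=2+C_0+\sum_{j\text{ not sound}}1/\gamma_j,\qquad
    H=F+2\sup_r\ell_rw_r.
  \end{equation*}

  By Lemma~\ref{lem:load} it remains to bound $\E F$. The levels with $r_j>4j$
  have $\gamma_j=1$ and contribute at most $\sum_jCj^{-2}$. Every other level
  that is not sound comes from an active round $r$ with
  $\gamma=\mu(E_r)<1-\rho$. Given the earlier rounds, the number $Z$ of probes
  in $E_r$ is binomial with parameters $M_r$ and $\gamma$. Put
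  $s=(1-\rho/2)M_r$, and let $Z'$ be binomial with parameters $M_r-1$ and
  $\gamma$. Then
  \begin{equation*}
    \Pr[Z\geq s]\leq\frac{\E[Z\one\{Z\geq s\}]}s
    =\frac{\gamma M_r}s\Pr[Z'\geq s-1]
    \leq2\gamma\Pr[Z\geq s-1]\leq2\gamma r^{-10}.
  \end{equation*}
  The last step is Hoeffding's inequality, as $s-1\geq(\gamma+\rho/4)M_r$.
  These levels therefore contribute at most $\sum_r2r^{-10}$.
\end{proof}

Let $\nu_n$ be the distribution, given the samples, of a uniformly chosen one of
the $k_n$ neighbors of a query drawn from $\mu$. Let $\Delta_n(x)$ be the
distance from $x$ to its $k_n$th neighbor. The first inequality below is
Stone's domination inequality, whose constant under iid sampling depends on the
dimension.

\begin{thm}
  \label{thm:stone}
  Under the rationing heuristic, for every separable metric space, every $\mu$,
  every $n$, and every Borel function $g\geq0$,
  \begin{equation*}
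    \E\int g\,d\nu_n\leq C\int g\,d\mu
    \qquad\text{and}\qquad
    \E\int\min(1,\Delta_n)^2\,d\mu\leq C\,\omega(n/k_n).
  \end{equation*}
\end{thm}

\begin{proof}
  Let $Z$ be a sum of independent indicators with mean at least
  $\varphi(n)s-1$, where $s\geq0$. Then
  $\Pr[Z<k_n]\leq e^{k_n-1}\E e^{-Z}\leq e^{\varphi(n)(1-s/2)}$. Since
  $\varphi(n)\geq1$, it follows that
  \begin{equation}
    \label{eq:tail}
    \Pr[Z<k_n]\leq\min(1,e^{1-s/2})\leq10(1+s)^{-2}.
  \end{equation}

  Break ties in distance by independent uniform tags $u_i$, smaller tags first,
  and condition on $\mathcal G$. Given $z_i=z$ and $u_i=u$, the number of other
  samples that precede $z_i$ as seen from $x$ is such a sum, with
  $s=\lambda^n[x,z,u]$, by \eqref{eq:sandwich}. Summing \eqref{eq:tail} over
  $i$ and integrating over $z$, $u$ and $x$ gives
  \begin{equation*}
    \E\Big[\int g\,d\nu_n\Bigm|\mathcal G\Big]
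    \leq\frac{10}{k_n}\int g\,q_nw^n\,d\mu\leq10A\int gH\,d\mu.
  \end{equation*}
  Taking expectations proves the first claim.

  The number of samples in $B_\delta(x)$ also satisfies \eqref{eq:tail}, with
  $s=\lambda^n(B_\delta(x))$. As $r_j\geq j$, we get
  $\E\,\mu\{\Delta_n\geq\delta\}\leq10\,U(\lfloor t_n\rfloor,\delta)$.
  Integrate against $2\delta\,d\delta$, and use Lemma~\ref{lem:local} and
  $t_n\geq n/(Ak_n)$.
\end{proof}

We now follow Stone's argument \cite{stone}. Write $|\cdot|$ for the norm of
$\ell^2(Y)$ and $\|\cdot\|$ for that of $L^2(\mu;\ell^2(Y))$. Let
\begin{equation*}
  \mathcal E_n=\inf\Big\{\|\eta-g\|+\Lambda\sqrt{\omega(n/k_n)}\Big\},
\end{equation*}
where the infimum is over $\Lambda\geq0$ and maps $g:X\to\ell^2(Y)$ with
$|g(x)-g(z)|\leq\Lambda\min(1,d(x,z))$ for all $x,z$. Bounded Lipschitz maps are
dense in $L^2(\mu;\ell^2(Y))$, so $\mathcal E_n\to0$ for every $\eta$.

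\begin{cor}
  \label{cor:rate}
  Under the rationing heuristic, for every $X$, $\mu$, $\eta$ and $n$,
  \begin{equation*}
    \E\,\err_n-\err^*\leq\sqrt{2/k_n}+C\mathcal E_n.
  \end{equation*}
  If the labels are noiseless, then $\E\,\err_n\leq C\mathcal E_n^2$. If
  $k_n=1$ for all $n$, then
  $\E\,\err_n\to\int(1-|\eta|^2)\,d\mu\leq2\,\err^*$.
\end{cor}

\begin{proof}
  Let $x$ be a query drawn from $\mu$ and $z$ a uniformly chosen neighbor of it.
  Writing $\eta(z)-\eta(x)=(\eta-g)(z)+(g(z)-g(x))+(g-\eta)(x)$ and applying
  Theorem~\ref{thm:stone} gives
  \begin{equation}
    \label{eq:bias}
    \E|\eta(z)-\eta(x)|^2\leq C\mathcal E_n^2.
  \end{equation}
  Let $\hat\eta(x)$ be the vector of vote shares. Because the heuristic is
  blind, the labels are independent given all the sample positions. Hence
  $\E|\hat\eta(x)-\eta(x)|^2\leq1/k_n+C\mathcal E_n^2$, and the term $1/k_n$ is
  absent for noiseless labels. The excess probability of error at $x$ is at most
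  $\sqrt2\,|\hat\eta(x)-\eta(x)|$, and in the noiseless case an error forces
  $|\hat\eta(x)-\eta(x)|\geq1/2$. This proves the first two claims. For $k_n=1$
  we have $\E\,\err_n=1-\E\langle\eta(x),\eta(z)\rangle$, so the third follows
  from \eqref{eq:bias} and $1-|\eta|^2\leq2(1-\max_y\eta_y)$.
\end{proof}

\begin{rem}
  Suppose $X$ can be covered by $O(\delta^{-D})$ sets of diameter less than
  $\delta\leq1$, where $D>2$. Suppose also that for some $0<\alpha\leq1$ and each
  $\delta\leq1$ there is a $g$ as above with $\Lambda=O(\delta^{\alpha-1})$ and
  $\|\eta-g\|=O(\delta^\alpha)$. With $k_n$ of order $n^{2\alpha/(2\alpha+D)}$
  and $\kappa(n)$ of order $\log n$, the excess error is
  $O(n^{-\alpha/(2\alpha+D)})$. This is the minimax rate already for
  $\alpha$-H\"older class probabilities on a $D$-dimensional cube
  \cite{audibert-tsybakov}. Covering-number rates under uniform smoothness are
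  classical \cite{kulkarni}; here $\eta$ need only be close to a Lipschitz map
  in mean square. By Theorem~\ref{thm:fail} with $\kappa(n)=1$,
  Corollary~\ref{cor:rate} is false for iid sampling, whatever the constant.
\end{rem}

\begin{rem}
  The heuristic seldom intervenes. The first candidates of the pools form an iid
  sequence, and at a sound level the first candidate is selected with
  probability at least $1-\rho$. The expected number of steps up to $n$ at other
  levels is at most $\varphi(n)\E F=o(n)$. So the samples differ from an iid
  sequence in an expected fraction at most $\rho+o(1)$ of the positions, where
  $\rho$ is as small as we please.
\end{rem}

\subsection{Convergence with probability one}
\label{sec:as}

A single sample may control a sizable part of the domain for a very long time,
so we cannot expect concentration bounds that are summable in $n$. We use
instead that few samples have large influence, and that for fixed $k$ a sample
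that leaves the $k$ nearest neighbors of a query never returns. The next lemma
turns these two facts into a bound that is uniform in time.

\begin{lem}
  \label{lem:chain}
  Let $T_{n,i}$ be events in a probability space $(\Omega,P)$, where $n$ and $i$
  range over finite intervals of integers. Suppose that for each $i$, every
  point of $\Omega$ belongs to $T_{n,i}$ for an interval of values of $n$. Let
  $P(\bigcup_nT_{n,i})\leq b_i\leq1$, and put
  \begin{equation*}
    J=\sum_ib_i^2,\qquad Q=\max_n\Big\|\sum_i\one_{T_{n,i}}\Big\|_2,\qquad
    S_n=\sum_i\sigma_ic_i\one_{T_{n,i}},
  \end{equation*}
  where $|c_i|\leq1$ and $\|\cdot\|_2$ is the norm of $L^2(P)$. Then, with
  expectation over the signs and an absolute constant $C$,
  \begin{equation*}
    \E\max_n\|S_n\|_2^2\leq C(1+J^{1/4})(1+Q),\qquad
    \E\max_n\Big|\int S_n\,dP\Big|\leq CJ^{1/4}(1+Q)^{1/2}.
  \end{equation*}
\end{lem}

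\begin{proof}
  Renumber so that $b_1\geq b_2\geq\cdots$. In the expansion of $\|S_n\|_2^2$,
  the diagonal terms sum to at most $\sum_iP(T_{n,i})\leq Q$. The other terms sum
  to $2\sum_{m\geq0}\Pi_{n,m}$, where
  \begin{equation*}
    \Pi_{n,m}=\sum_{2^m\leq j<2^{m+1}}\ \sum_{i<j}
    \sigma_i\sigma_jc_ic_jP(T_{n,i}\cap T_{n,j}).
  \end{equation*}
  Fix $m$ and put $b=b_{2^m}$, so that $b\leq\sqrt b\leq J^{1/4}2^{-m/4}$. The
  squared coefficients of $\Pi_{n,m}$ sum to at most
  $b\sum_{i,j}P(T_{n,i}\cap T_{n,j})\leq bQ^2$.

  There are fewer than $4^{m+1}$ coefficients. By the interval hypothesis, each
  has total variation at most $2b$ as a function of $n$. Scanning $n$ in order,
  we can therefore choose at most $1+2\cdot4^{m+1}\leq4^{m+2}$ values such that
  every coefficient vector is within $\ell^1$ distance $b$ of a chosen one.
  Bonami's inequality with $s=m+2$, applied to the chosen values, gives
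  \begin{equation*}
    \E\max_n|\Pi_{n,m}|\leq b+(4^{m+2})^{1/(m+2)}(m+1)\sqrt b\,Q
    \leq4(m+1)2^{-m/4}J^{1/4}(1+Q).
  \end{equation*}
  Summing over $m$ proves the first bound. For the second, apply the same
  argument to $\sum_{2^m\leq j<2^{m+1}}\sigma_jc_jP(T_{n,j})$, whose squared
  coefficients sum to at most $bQ$.
\end{proof}

\begin{thm}
  \label{thm:as}
  Under the rationing heuristic, for every separable metric space and every
  $\mu$ and $\eta$, we have $\err_n\to\err^*$ with probability one, provided
  that $k_n\to\infty$ or that the labels are noiseless.
\end{thm}

\begin{proof}
  We condition on $\mathcal G$ throughout. We may assume that
  \eqref{eq:sandwich} and the last claim of Lemma~\ref{lem:local} hold, and that
  $\int H\,d\mu<\infty$. Constants may now depend on this integral, which also
  bounds $F$.

  As in \cite{dgkl}, we give the query a tag of its own. Let
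  $\Omega=X\times[0,1)$, with $P$ the product of $\mu$ and Lebesgue measure.
  Take independent uniform $u_i$, and at the query $(x,u)$ break ties by the
  tags $u_i\oplus u=u_i+u\bmod1$. Averaging the resulting error over $(u_i)$
  gives $\err_n$. By Fubini's theorem and bounded convergence, it suffices to
  prove almost sure convergence before this averaging. In the rest of the proof,
  neighbors and $\nu_n$ refer to these tags and to queries drawn from $P$.

  \emph{Step 1: neighbors have bounded rank.} Fix $L\geq2$. For $i\leq n$ let
  \begin{equation*}
    T_{n,i}=\{(x,u)\,;\ \lambda^n[x,z_i,u_i\oplus u]\leq L\},
  \end{equation*}
  and let $T_{n,i}=\emptyset$ for $i>n$. These sets decrease in $n$ for
  $n\geq i$, so they satisfy the interval hypothesis. By \eqref{eq:kernel},
  $P(T_{n,i})\leq(1+L)^2w^n(z_i)$, and we may take
  $b_i=\min(1,(1+L)^2w^i(z_i))$. For every Borel set $S\subseteq X$,
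  \begin{equation}
    \label{eq:squares}
    \E\sum_{i\leq n}\one_S(z_i)b_i^2\leq2(1+L)^2\varphi(n)\int_SH\,d\mu.
  \end{equation}
  To see this, fix $z$ and $0<s<1$. The indices $i\leq n$ with
  $(1+L)^2w^i(z)>s$ form an initial segment. By \eqref{eq:sandwich} at the last
  of them, the densities of the corresponding samples at $z$ sum to at most
  $(1+L)^2\varphi(n)H(z)/s$. Now integrate against $2s\,ds\,\mu(dz)$.

  Put $N_n=\sum_i\one_{T_{n,i}}$ and $W_n=\{N_n<k_n\}\subseteq\Omega$. Rank is
  monotone in the order of the neighbors. So a query outside $W_n$ lies in
  $T_{n,i}$ for each of its neighbors $z_i$. By Lemma~\ref{lem:rank} and
  \eqref{eq:sandwich}, at every query
  \begin{equation*}
    \varphi(n)\min(L,\lambda^n(X))\leq\E N_n\leq\varphi(n)(2L+F).
  \end{equation*}
  If $\lambda^n(X)\leq L$, then $N_n=n$ and $W_n$ is empty. Otherwise
  $\E N_n-N_n\geq L\varphi(n)/2$ on $W_n$. In either case,
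  $P(W_n)\leq2\|N_n-\E N_n\|_2/(L\varphi(n))$.

  For $p\geq0$ let $I_p=\{n\,;\ 2^p\leq\varphi(n)<2^{p+1}\}$. If this interval
  is infinite, we prove each bound on its finite initial segments and pass to
  the limit. Apply Lemma~\ref{lem:chain} with $n\in I_p$, and put
  $v_p=\E\max_{I_p}\|N_n-\E N_n\|_2$. We have $\E J\leq CL^22^p$ by
  \eqref{eq:squares}, and $\E Q\leq CL2^p+v_p$. Symmetrization, the lemma and
  the Cauchy--Schwarz inequality give
  \begin{equation*}
    v_p^2\leq C\,\E(1+J^{1/4})\,\E(1+Q)\leq CL^{1/2}2^{p/4}(L2^p+v_p).
  \end{equation*}
  Thus $v_p\leq CL^{3/4}2^{5p/8}$. It follows that $\E Q\leq CL2^p$ and
  \begin{equation}
    \label{eq:W}
    \E\sup_{n\in I_p}P(W_n)\leq CL^{-1/4}2^{-3p/8},\qquad
    \E\sup_nP(W_n)\leq CL^{-1/4}.
  \end{equation}

  Outside $W_n$, the inequality $\Delta_n(x)\geq\delta$ implies
  $\lambda^n(B_\delta(x))\leq L$. By Lemma~\ref{lem:local}, therefore,
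  $\limsup_n\mu\{\Delta_n\geq\delta\}\leq\sup_nP(W_n)$. Since $L$ is arbitrary,
  almost surely
  \begin{equation}
    \label{eq:radius}
    \mu\{\Delta_n\geq\delta\}\to0\quad\text{for every }\delta>0.
  \end{equation}

  \emph{Step 2: small sets never supply many neighbors.} For a Borel set $S$,
  put $H_S=\int_SH\,d\mu$. We have
  \begin{equation*}
    \nu_n(S)\leq P(W_n)+\frac1{k_n}\sum_i\one_S(z_i)P(T_{n,i}).
  \end{equation*}
  The sum has mean at most $(1+L)^2\varphi(n)H_S$, by \eqref{eq:sandwich}. To
  bound its deviation from the mean, symmetrize and apply the second bound of
  Lemma~\ref{lem:chain} to the indices with $z_i\in S$. By \eqref{eq:squares}
  and $\E Q\leq CL2^p$, the largest deviation over $I_p$ has expectation at most
  $CL2^{3p/4}H_S^{1/4}$. Dividing by $k_n\geq2^p/A$ and summing the deviations
  over $p$, we obtain
  \begin{equation*}
    \E\sup_n\nu_n(S)\leq C\big(L^{-1/4}+L^2H_S+LH_S^{1/4}\big).
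  \end{equation*}
  Since $H$ is integrable and $L$ is arbitrary,
  \begin{equation}
    \label{eq:maximal}
    \E\sup_n\nu_n(S)\to0\quad\text{as }\mu(S)\to0.
  \end{equation}

  \emph{Step 3: the bias vanishes.} Fix $y\in Y$, and let $\bar\eta_n$ be the
  average of $\eta_y$ over the neighbors of a query. Given $\epsilon>0$, there
  are Lipschitz functions $g:X\to[0,1]$ for which $S=\{|\eta_y-g|>\epsilon\}$
  has arbitrarily small measure. For any of them,
  \begin{equation*}
    \int|\bar\eta_n-\eta_y|\,dP\leq2\epsilon+\mu(S)+\nu_n(S)
    +\int\min(1,\mathrm{Lip}(g)\Delta_n)\,d\mu.
  \end{equation*}
  By \eqref{eq:radius} and \eqref{eq:maximal}, the upper limit of the left side
  has expectation at most $2\epsilon$. It is therefore zero almost surely.

  \emph{Step 4: the noise vanishes.} Let $\hat\eta_{n,y}$ be the vote share of
  $y$. For noiseless labels it equals $\bar\eta_n$. Suppose instead that
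  $k_n\to\infty$, and take $L=2$. For an integer $k\geq0$, let $T_{n,i}^k$
  consist of the queries in $T_{n,i}$ at which fewer than $k$ of
  $z_1,\ldots,z_n$ precede $z_i$. Put
  \begin{equation*}
    \Xi_n^k=\sum_i\big(\one\{y_i=y\}-\eta_y(z_i)\big)\one_{T_{n,i}^k}.
  \end{equation*}
  Outside $W_n$ we have $\hat\eta_{n,y}-\bar\eta_n=\Xi_n^{k_n}/k_n$.

  For fixed $k$ the sets $T_{n,i}^k$ satisfy the hypotheses of
  Lemma~\ref{lem:chain}, with the same $b_i$ and with $Q\leq k$. Given the
  positions and tags, the labels are independent. Symmetrizing in the labels and
  using \eqref{eq:squares} gives
  $\E\max_{I_p}\|\Xi_n^k\|_2\leq C2^{5p/8}$ for each $k<2^{p+1}$. Moreover
  $|\Xi_n^k-\Xi_n^{k'}|\leq|k-k'|$. Round $k_n$ down to a multiple of
  $\lceil2^{7p/8}\rceil$. At most $2\cdot2^{p/8}$ nonzero values occur on $I_p$,
  so by \eqref{eq:W},
  \begin{equation*}
    \E\max_{n\in I_p}\int|\hat\eta_{n,y}-\bar\eta_n|\,dP
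    \leq C2^{-p}\big(2^{p/8}2^{5p/8}+2^{7p/8}\big)+C2^{-3p/8}\leq C2^{-p/8}.
  \end{equation*}
  This is summable in $p$, and $\varphi(n)\to\infty$. Hence the integral tends
  to zero almost surely.

  We have shown that almost surely $\int|\hat\eta_{n,y}-\eta_y|\,dP\to0$ for
  every $y$. The excess error is at most
  \begin{equation*}
    \sum_y\int|\hat\eta_{n,y}-\eta_y|\,dP
    =2\sum_y\int(\eta_y-\hat\eta_{n,y})^+\,dP,
  \end{equation*}
  which tends to zero by dominated convergence.
\end{proof}

Together with \S\ref{sec:fail}, this gives the characterization announced in
\S\ref{sec:intro}.

\begin{cor}
  \label{cor:main}
  For any $\kappa$ and any regular $(k_n)$, the following are equivalent.
  \begin{enumerate}
  \item Condition \eqref{eq:P} holds.
  \item One blind heuristic gives $\err_n\to0$ almost surely for every separable
    metric space, every $\mu$, and all noiseless labels. If $k_n\to\infty$, it
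    also gives $\err_n\to\err^*$ almost surely for every $\eta$.
  \item For every compact $X\subset\ell^2$, every $\mu$, and every Borel
    $f:X\to\{0,1\}$, some selection procedure, which may depend on $\mu$ and
    $f$, gives $\err_n\to0$ in probability.
  \end{enumerate}
  If $\kappa$ is nondecreasing, they hold iff
  $\liminf_n\kappa(n)/\log(n/k_n)>0$.
\end{cor}

\begin{proof}
  Theorem~\ref{thm:as} shows that (1) implies (2), which plainly implies (3).
  The times $n_j$ in the proof of Theorem~\ref{thm:fail} are not random, so that
  proof also excludes convergence in probability. Thus (3) implies (1).

  If $\kappa$ is nondecreasing, \eqref{eq:P} gives $n\rho^{\kappa(n)}=O(k_n)$,
  and the lower limit is positive because $n/k_n\to\infty$. Conversely, if it is
  positive, then $\kappa(i)\geq c\log(i/k_i)$ for all $i$ and some $c>0$. With
  $\rho=e^{-2/c}$ we obtain
  $\sum_{i\leq n}\rho^{\kappa(i)}\leq\sum_{i\geq1}\min(1,\varphi(n)/i)^2
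  \leq2\varphi(n)$.
\end{proof}

\begin{rem}
  Bounded pools never satisfy \eqref{eq:P} for a regular $(k_n)$. On the other
  hand, any $\kappa(n)\to\infty$, however slow, permits universal consistency
  with a suitable number of neighbors. Take $k_n=\lfloor\varphi(n)\rfloor$,
  where $\varphi$ is the least concave majorant of the sequence
  $\max(\sqrt n,\sum_{i\leq n}2^{-\kappa(i)})$, $n\geq0$, which is $o(n)$.
\end{rem}

\begin{rem}
  \label{rem:literal}
  Memory of unselected candidates serves only to learn $\mu$. Suppose $\mu$ is
  known and $k_n=1$, and take $\varphi$ to be a constant integer. Fix in advance
  one outcome of the scouting that has the properties assumed at the start of
  the proof of Theorem~\ref{thm:as}. At step $n$, score a candidate by whether
  it lies in $\Gamma_{\lceil n/\varphi\rceil}$, and select a candidate of
  highest score uniformly at random, as in \cite{jal}. The densities in
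  Lemma~\ref{lem:sandwich} are unchanged except that $\kappa(n)$ replaces $m_n$,
  so Theorem~\ref{thm:as} still applies. The threshold is therefore the same for
  scores of this simple kind.
\end{rem}

\section{Conclusion}
\label{sec:conc}

Under iid sampling, universal consistency of the nearest neighbor rule is
restricted to spaces that satisfy a dimension condition. We have shown that
selective sampling removes this restriction. A blind heuristic gives Stone's
inequality with a constant independent of the space, and with it error bounds
and the Cover--Hart bound for arbitrary distributions (\S\ref{sec:select}), as
well as convergence with probability one (\S\ref{sec:as}). For regular $(k_n)$
it succeeds under exactly those pool sizes for which any selection procedure
can succeed on all separable spaces (\S\ref{sec:fail}).

Three questions seem worth pursuing.
\begin{enumerate}
\item The rationing heuristic keeps a large amount of auxiliary data, and its
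  constants are far from practical. Can a heuristic that knows nothing of $\mu$
  and remembers only the selected samples achieve the same result?
\item The heuristic is tuned to the order of magnitude of $k_n$. How large must
  the pools be for one sequence of samples to serve every $k_n\to\infty$ with
  $k_n/n\to0$?
\item Condition \eqref{eq:P} is the requirement for all separable spaces at
  once, while one candidate suffices in a $\sigma$-finite dimensional space.
  Which geometric property determines the pool size needed in a given space?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{audibert-tsybakov}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
\emph{Annals of Statistics}, 35, 2007.

\bibitem{bsd}
R.~Bhattacharjee, G.~So, and S.~Dasgupta.
Consistency of the $k_n$-nearest neighbor rule under adaptive sampling.
In \emph{Advances in Neural Information Processing Systems}, 2025.

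\bibitem{blanchard}
M.~Blanchard.
Universal online learning: an optimistically universal learning rule.
In \emph{Conference on Learning Theory}, 2022.

\bibitem{cerou-guyader}
F.~C\'erou and A.~Guyader.
Nearest neighbor classification in infinite dimension.
\emph{ESAIM: Probability and Statistics}, 10, 2006.

\bibitem{ckp}
B.~Collins, S.~Kumari, and V.~G. Pestov.
Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension.
\emph{ESAIM: Probability and Statistics}, 24, 2020.

\bibitem{cover-hart}
T.~M. Cover and P.~E. Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13, 1967.

\bibitem{dasgupta}
S.~Dasgupta.
Consistency of nearest neighbor classification under selective sampling.
In \emph{Conference on Learning Theory}, 2012.

\bibitem{dasgupta-so}
S.~Dasgupta and G.~So.
Online consistency of the nearest neighbor rule.
In \emph{Advances in Neural Information Processing Systems}, 2024.

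\bibitem{dgkl}
L.~Devroye, L.~Gy\"orfi, A.~Krzy\.zak, and G.~Lugosi.
On the strong universal consistency of nearest neighbor regression function
estimates.
\emph{Annals of Statistics}, 22, 1994.

\bibitem{gpww}
L.~Gy\"orfi, V.~G. Pestov, H.~Walk, and R.~Weiss.
On $k$-nearest-neighbor regression in metric spaces.
arXiv:2610.41896, 2026.

\bibitem{gyorfi-weiss}
L.~Gy\"orfi and R.~Weiss.
Universal consistency and rates of convergence of multiclass prototype
algorithms in metric spaces.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{hksw}
S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss.
Universal Bayes consistency in metric spaces.
\emph{Annals of Statistics}, 49, 2021.

\bibitem{jal}
S.~N. Joseph, S.~O. Abu Bakr, and G.~Lugo.
Convergence of nearest neighbor pattern classification with selective sampling.
arXiv:1309.1761, 2013.

\bibitem{kulkarni}
S.~R. Kulkarni and S.~E. Posner.
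Rates of convergence of nearest neighbor estimation under arbitrary sampling.
\emph{IEEE Transactions on Information Theory}, 41, 1995.

\bibitem{ledoux-talagrand}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{odonnell}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{pestov}
V.~G. Pestov.
Universal consistency of the $k$-NN rule in metric spaces and Nagata
dimension.~III.
arXiv:2512.17058, 2025; revised 2026.

\bibitem{preiss}
D.~Preiss.
Invalid Vitali theorems.
In \emph{Abstracta, 7th Winter School on Abstract Analysis}, 1979.

\bibitem{hubs}
M.~Radovanovi\'c, A.~Nanopoulos, and M.~Ivanovi\'c.
Hubs in space: popular nearest neighbors in high-dimensional data.
\emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5, 1977.

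\bibitem{tomasev}
N.~Toma\v{s}ev, K.~Buza, and D.~Mladeni\'c.
Correcting the hub occurrence prediction bias in many dimensions.
\emph{Computer Science and Information Systems}, 13, 2016.

\end{thebibliography}

\end{document}
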